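\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,width=165mm,top=25mm,bottom=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{The smallest optimal two-level choice designs for the broader \\ main effects and specified interaction effects models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how few choice sets of size $m$ are needed for a design on $n$ two-level factors to be optimal, in the sense that its information matrix is scalar and attains the trace bound. For every fixed $m$ the answer is $n/\rho+O(n^{0.525})$. Here $\rho=m-1$ under the main effects model and $\rho=\lfloor m/2\rfloor$ under the broader main effects model. When the two factor interactions with one specified factor are estimated along with the main effects, $\rho$ is $(m-2)/2$, $(m+1)(m-3)/(2m)$ or $(m-1)^2/(2m)$ according as $m\equiv0,1$ or $3 \pmod 4$, and no such design exists for $m\equiv2\pmod 4$. The Hadamard conjecture is not assumed.
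\end{abstract}

\begin{keyword}
Choice designs \sep Universal optimality \sep Saturated designs \sep Orthogonal designs \sep Hadamard matrix.
\end{keyword}

\end{frontmatter}

\section{Introduction}
In a discrete choice experiment, preferences are measured by asking respondents to pick one option from each of $N$ choice sets. A choice set contains $m$ different options, and an option is specified by the levels of $n$ factors. Every additional choice set is another question to be answered, so it matters how small $N$ can be in an optimal design. We study this for two-level factors, under the multinomial logit model with equally attractive options.

The general theory is described by \cite{SB} and \cite{GS}, and optimal designs for the main effects are constructed by \cite{BS} and \cite{DDS}, among others. The work closest to ours is that of \cite{Manna}. Under the broader main effects model, where the two factor interactions are nuisance parameters, his Theorem 3.1 gives optimal designs with $N\ge n$ for even $m$ and $N\ge2n$ for odd $m$. If $m$ is itself the order of a Hadamard matrix, his Theorem 3.2 brings $N$ down to a power of two that is at least $2n/(m-1)$. For the main effects model the two constructions need $N\ge n$ and $N\ge n/(m-1)$ respectively. For the main effects and the two factor interactions with a specified factor, he obtains designs with $N\ge 2n$ for $m=3$ and $N\ge n$ for $m=4$.

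Elsewhere, \cite{SCD} find $D$-optimal paired designs for arbitrary $N$. \cite{CDS} treat specified two factor interactions for $m=3,4$, keeping the other two factor interactions in the model. (A further article on specified two factor interactions, listed by \cite{MK}, was not available to us.) The main effects problem can also be read as one about blocked main effect plans, for which see \cite{MDC}, \cite{Bagchi} and \cite{SD}. As far as we know, the least $N$ has not been determined for general $m$, even asymptotically, under any of Manna's three models.

In this paper we determine it asymptotically for all three models and every $m$. Under the broader main effects model we prove that $n\le N\lfloor m/2\rfloor$, that equality holds infinitely often, and that the bound is asymptotically attained for all large $n$. For odd $m$ this divides the number of choice sets in Manna's Theorem 3.1 by $m-1$, and no further constant factor can be gained. The construction rests on saturated optimal main effects designs, with $n=N(m-1)$, which we show to exist for every $m$. For specified two factor interactions we again obtain matching bounds, and they depend on $m$ modulo 4.

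Section 2 contains the notation and the tools. The main effects and broader main effects models are settled in Section 3, and specified interactions are treated in Section 4. Section 5 discusses the results.

\section{Notation, information matrix and basic constructions}
We code the levels as $\pm1$, so that an option is a row vector in $\{\pm1\}^n$. The $p$-th choice set of a design $d$ is an $m\times n$ matrix $X_p$ with distinct rows, whose order is immaterial. Our lower bounds allow repeated choice sets, but the designs we construct have none.

Let $x_j\in\{\pm1\}^{Nm}$ be the $j$-th column of the matrix obtained by stacking $X_1,\ldots,X_N$. The column of an interaction is the entrywise product of the columns of its factors, written $x_jx_k$ and so on. Let $\one$ and $J$ be the vector and the matrix of ones, and put $K_m=I_m-J/m$. For $u,v\in\mathbb R^{Nm}$, with pieces $u_p,v_p$ in the $p$-th choice set, define
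$$[u,v]=\sum_{p=1}^N u_p'K_mv_p .$$
The information matrix $C$ for a set $F$ of effects has entries $[u,v]/(2^nNm)$, where $u,v$ run over the columns of the effects in $F$ (\citealp{SB}; \citealp[Section 2]{Manna}).

Let $V_m$ be the set of vectors in $\{\pm1\}^m$ with sum $0$ ($m$ even) or $\pm1$ ($m$ odd), and let
$$\kappa_m=m\quad(m\text{ even}),\qquad \kappa_m=m-1/m\quad(m\text{ odd}).$$
A sign vector $v$ satisfies $v'K_mv\le\kappa_m$, with equality exactly when $v\in V_m$. We call $d$ \emph{optimal} for $F$ if, for the columns of the effects in $F$,
\begin{equation}\label{opt}
[u,u]=N\kappa_m,\qquad [u,v]=0\ \text{ for different effects.}
\end{equation}
Thus $C$ is scalar and attains the trace bound. This is the criterion used by \cite{Manna}, and it implies universal optimality \citep{Kiefer}. All our statements on minimality and non-existence refer to it. Under the main effects model it reads
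\begin{equation}\label{main}
\sum_pX_p'K_mX_p=N\kappa_mI_n .
\end{equation}
Under the broader main effects model, the information matrix adjusted for the two factor interactions must be the same scalar matrix. This amounts to (\ref{main}) together with
\begin{equation}\label{broad}
[x_j,x_kx_l]=0\qquad\text{for all }j,k,l,
\end{equation}
where the case $k=l$ holds trivially.

We use two known results. By a Hadamard order we mean the order of a Hadamard matrix.
\begin{description}
\item[(H)] For large $x$ there is a Hadamard order $h$ with $x\le h\le x+O(x^{0.525})$. Indeed $2(q+1)$ is a Hadamard order for every odd prime $q$ \citep{Paley}, and $[y-y^{0.525},y]$ contains a prime for all large $y$ \citep{BHP}.
\item[(OD)] For every $k\ge1$ and every sufficiently large power of two $s$, there is an orthogonal design of order $ks$ and type $(s,\ldots,s)$ in $k$ variables \citep{GK}. That is, there are $(0,\pm1)$ matrices $W_1,\ldots,W_k$ of order $ks$, exactly one of which is non-zero in each position, with
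$$W_i'W_i=W_iW_i'=sI,\qquad W_i'W_j+W_j'W_i=0\quad(i\ne j).$$
In particular $\sum_iW_i$ is a Hadamard matrix of order $ks$.
\end{description}

We write $A\preceq B$ when $B-A$ is non-negative definite. Constants in $O(\cdot)$ may depend on $m$.

\begin{lemma}\label{rank}
Let $r\ge2$, and let $Z$ be an $r\times\nu$ matrix with columns in $V_r$ such that $Z'K_rZ\preceq cI$. Then $\nu\kappa_r\le(r-1)c$. If equality holds, then $c$ is an eigenvalue of $Z'K_rZ$ and the rows of $Z$ are distinct.
\end{lemma}

\begin{proof}
The matrix $Z'K_rZ$ has trace $\nu\kappa_r$ and rank at most $r-1$, which gives the inequality. In the case of equality it has $r-1$ eigenvalues equal to $c$. Two equal rows in $Z$ would make its rank at most $r-2$.
\end{proof}

Let $H$ be a sign matrix with rows $H_i$, and let $\mathcal Z$ be a collection of matrices with the same number of columns. We write $H\otimes\mathcal Z$ for the collection of all Kronecker products $H_i\otimes Z$ with $Z\in\mathcal Z$. The columns of $H_i\otimes Z$ are columns of $\pm Z$, and for any matrix $\Sigma$ of the right order
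\begin{equation}\label{kron}
\sum_i(H_i\otimes Z)'\Sigma(H_i\otimes Z)=H'H\otimes Z'\Sigma Z .
\end{equation}
For a Hadamard matrix of order 2, this is the doubling step in Theorem 3.2 of \cite{Manna}.

\begin{lemma}\label{inflate}
Let $d$ have $N_0$ distinct choice sets and $n_0$ factors, and be optimal under the main effects or the broader main effects model. Then under the same model there are optimal designs with
\begin{itemize}
\item[(i)] $hN_0$ choice sets and $hn_0$ factors, for every Hadamard order $h$;
\item[(ii)] $nN_0/n_0+O(n^{0.525})$ choice sets and $n$ factors, for every large $n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $H$ be a Hadamard matrix of order $h$. By (\ref{kron}), $H\otimes d$ satisfies (\ref{main}). Each bracket in (\ref{broad}) for $H\otimes d$ is a multiple of such a bracket for $d$. Two options $H_i\otimes T$ and $H_k\otimes T^*$ differ in at least $h/2$ positions unless $i=k$ and $T=T^*$, so no repetitions arise. This proves (i).

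For (ii), choose $h\ge n/n_0$ by (H) and delete $hn_0-n=O(n^{0.525})$ factors. For large $n$ this number is less than $h/2$, so different options remain different.
\end{proof}

The next lemma turns orthogonality on average into exact orthogonality. Substituting amicable matrices into an orthogonal design is a classical method \citep{GeS}, and the array $D_i$ below is modelled on the two-circulant array of \cite{GoS}. Here the substituted matrices are rectangular, and their columns must stay in a prescribed set.

\begin{lemma}\label{plug}
Let $G$ be a finite abelian group, and let $g\mapsto P_g$ be a representation of $G$ by real orthogonal matrices. Let $R$ be an orthogonal matrix with $R^2=I$ and $RP_g=P_{-g}R$, and let $\Sigma$ be a symmetric matrix commuting with $R$ and all $P_g$. Let $V$ be a finite set of vectors invariant under $-I$, $R$ and all $P_g$. Suppose that a random vector $v$ in $V$, with rational probabilities, satisfies
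\begin{equation}\label{flat}
\E(v'\Sigma P_gv)=0\qquad\text{for all }g\ne0 .
\end{equation}
Then for some $L\ge1$ there are matrices $Y_1,\ldots,Y_L$, each having $L|G|$ columns, all in $V$, such that
$$\sum_{p=1}^LY_p'\Sigma Y_p=L\,\E(v'\Sigma v)\,I .$$
Moreover, each possible value of $v$ is, up to sign, a column of every $Y_p$.
\end{lemma}

\begin{proof}
List the values of $v$ with multiplicities proportional to their probabilities, and append the image of this list under $R$. Call the result $v_1,\ldots,v_k$, and put $\gamma=\E(v'\Sigma v)$. Since $(Rv)'\Sigma P_g(Rv)=v'\Sigma P_{-g}v$, the sum $\sum_iv_i'\Sigma P_gv_i$ is $k\gamma$ for $g=0$ and is zero otherwise.

Let $A_i$ and $B_i$ have columns indexed by $G$, the $g$-th columns being $P_gv_i$ and $P_gRv_i$ respectively. Put
$$D_i=\begin{pmatrix}A_i&B_i\\-B_i&A_i\end{pmatrix},\qquad \Delta_{ij}=D_i'(I_2\otimes\Sigma)D_j .$$

\noindent Claim: $\Delta_{ij}=\Delta_{ji}$ and $\sum_i\Delta_{ii}=2k\gamma I$.

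The diagonal blocks of $\Delta_{ij}$ equal $A_i'\Sigma A_j+B_i'\Sigma B_j$, and the other two blocks are $\pm(A_i'\Sigma B_j-B_i'\Sigma A_j)$. In position $(g,h)$, the matrices $A_i'\Sigma A_j$, $B_i'\Sigma B_j$ and $A_i'\Sigma B_j$ have the respective entries
$$v_i'\Sigma P_{h-g}v_j,\qquad v_i'\Sigma P_{g-h}v_j,\qquad v_i'\Sigma P_{h-g}Rv_j .$$
The first two expressions give $B_i'\Sigma B_j=A_j'\Sigma A_i$. As $\Sigma P_{h-g}R$ is symmetric, the third gives $A_i'\Sigma B_j=A_j'\Sigma B_i$, and transposing gives $B_j'\Sigma A_i=B_i'\Sigma A_j$. Hence $\Delta_{ij}=\Delta_{ji}$. The diagonal blocks of $\sum_i\Delta_{ii}$ are $2k\gamma I$ by the first paragraph. The other blocks vanish, because replacing $v_i$ by $Rv_i$ permutes the list and interchanges $A_i$ and $B_i$. This proves the claim.

Now take $W_1,\ldots,W_k$ from (OD), and put $M=\sum_iW_i\otimes D_i$ and $L=2ks$. Then $M$ is an $L\times L$ array of blocks $\pm A_i$, $\pm B_i$, and
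$$M'(I_L\otimes\Sigma)M=\sum_iW_i'W_i\otimes\Delta_{ii}+\sum_{i<j}(W_i'W_j+W_j'W_i)\otimes\Delta_{ij}=L\gamma I .$$
Let $Y_p$ be the $p$-th row of blocks of $M$. No row of $W_i$ is zero, so $Y_p$ contains a block $\pm A_i$, and hence a column $\pm v_i$, for each $i$.
\end{proof}

\section{Smallest optimal designs for the main effects and broader main effects models}
Let $N_1(n,m)$ and $N_2(n,m)$ be the least numbers of choice sets in an optimal design under the main effects model and the broader main effects model respectively. We begin with the main effects model, because its designs are used for the other models. When $m$ is a Hadamard order, the equality in the next theorem is contained in Corollary 3.2 of \cite{Manna}.

\begin{theorem}\label{thmain}
Let $m\ge2$. An optimal design under the main effects model has $n\le N(m-1)$, and equality is attained for infinitely many $N$. Moreover,
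$$N_1(n,m)=\frac{n}{m-1}+O(n^{0.525}).$$
\end{theorem}

\begin{proof}
Comparing ranks in (\ref{main}) gives the inequality. By Lemma \ref{inflate}, it remains to find one design with equality.

Index $m$ coordinates by $\Z_{m-1}\cup\{\infty\}$. Let $G=\Z_{m-1}$ act by translation and $R$ by negation of the indices, both fixing $\infty$. Take $\Sigma=K_m$, and let $v$ be uniform on $V=V_m$. By symmetry $\E(vv')=\alpha I+\beta J$ for some $\alpha,\beta$. For $g\ne0$ the permutation $P_g$ has exactly one fixed point, so
$$\E(v'K_mP_gv)=\alpha\,\mathrm{tr}(K_mP_g)=\alpha(\mathrm{tr}\,P_g-1)=0 .$$
Lemma \ref{plug} gives matrices $X_1,\ldots,X_N$ with $n=N(m-1)$ columns satisfying (\ref{main}).

Each $X_p$ attains equality in Lemma \ref{rank} with $c=N\kappa_m$, so its options are distinct. Further, no choice set equals another one or the negative of another one. Otherwise $2X_p'K_mX_p\preceq cI$ for some $p$, although $c$ is an eigenvalue of $X_p'K_mX_p$.
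\end{proof}

\begin{remark}
For odd $m$, let $S$ be the $N\times n$ matrix with rows $\one'X_p$. Multiplying (\ref{main}) by $m$ gives $S'S\equiv NI\pmod m$. Comparing ranks modulo a prime, we see that $n>N$ is possible only if every prime divisor of $m$ divides $N$. So for odd $m$, no construction in which $N$ is a power of two can reach $N<n$.
\end{remark}

We now come to the main theorem. For even $m$, the bound is that of \cite{Rao} for orthogonal arrays of strength three, and the designs are blocked foldovers in the sense of \cite{BW}. The new case is that of odd $m$, where the bound uses the fact that a choice set has no repeated option.

\begin{theorem}\label{thbroad}
Let $m\ge2$. An optimal design under the broader main effects model has $n\le N\lfloor m/2\rfloor$, and equality is attained for infinitely many $N$. Moreover,
$$N_2(n,m)=\frac{n}{\lfloor m/2\rfloor}+O(n^{0.525}).$$
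\end{theorem}

\begin{proof}
By Lemma \ref{inflate}, the following three claims suffice.

\medskip\noindent Claim 1: Some optimal design has $n=N\lfloor m/2\rfloor$.

For even $m$, take a Hadamard matrix whose order $n$ is divisible by $m/2$; one exists by (OD). Divide its rows into groups of $m/2$, and adjoin to each group the negatives of its rows. For odd $m$, take the saturated design of Theorem \ref{thmain} and, as in \cite{Manna}, adjoin the negative of each choice set. These sets are all distinct, by the proof of that theorem and because a set of odd size cannot be its own negative. In both cases (\ref{main}) holds, and the terms in (\ref{broad}) cancel in pairs.

\medskip\noindent Claim 2: For even $m$, every optimal design has $2n\le Nm$.

Each $x_j$ sums to zero in every choice set, so $[x_j,u]=x_j'u$ for all $u$. By (\ref{main}) and (\ref{broad}), the $2n$ vectors $x_1,\ldots,x_n,x_1x_1,\ldots,x_1x_n$ are pairwise orthogonal in $\mathbb R^{Nm}$.

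\medskip\noindent Claim 3: For odd $m$, every optimal design has $2n\le N(m-1)$.

For $u\in\mathbb R^n$, let $\mu_p(u)$ be the mean of the entries of $X_pu$, and let $y_p(u)=K_mX_pu$, with entries $y_{pi}(u)$. By linearity, (\ref{broad}) gives
$$\sum_{p,i}y_{pi}(u)\{y_{pi}(v)+\mu_p(v)\}\{y_{pi}(w)+\mu_p(w)\}=0$$
for all $u,v,w\in\mathbb R^n$. Put
$$\Phi=\sum_{p,i}y_{pi}(u)y_{pi}(v)y_{pi}(w),\qquad \Psi(u,v;w)=\sum_p\mu_p(w)\,y_p(u)'y_p(v).$$
Since $\sum_iy_{pi}(u)=0$, the identity says that $\Psi(u,v;w)+\Psi(u,w;v)=-\Phi$. Permuting $u,v,w$, we find that any two of $\Psi(u,v;w)$, $\Psi(u,w;v)$, $\Psi(v,w;u)$ have sum $-\Phi$. Thus $\Phi+2\Psi(u,v;w)=0$, that is,
\begin{equation}\label{iso}
\sum_{p,i}\ell_{pi}(w)\,y_{pi}(u)\,y_{pi}(v)=0,\qquad\text{where }\ \ell_{pi}(w)=y_{pi}(w)+2\mu_p(w).
\end{equation}

We choose $w$ so that this bilinear form is non-degenerate. Fix $p$, and let $T_1,\ldots,T_m$ be the options of the $p$-th choice set. The linear form $\ell_{pi}$ has coefficient vector $T_i+\one'X_p/m$. The entries of $\one'X_p/m$ are $\pm1/m$, so this vector has the same signs as $T_i$. Hence $\ell_{pi}$ and $\ell_{pj}$ can be proportional only if $T_j=\pm T_i$.

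The options are distinct and $m$ is odd, so some option, say $T_1$, has its negative outside the choice set. Then $\ell_{p1}$ is proportional to no other $\ell_{pi}$, and it divides all the terms but one of the polynomial
$$f_p=\sum_j\prod_{i\ne j}\ell_{pi}.$$
Therefore $f_p$ is not the zero polynomial. Fix $w$ at which none of the $f_p$ and none of the $\ell_{pi}$ vanishes. Then $\sum_i1/\ell_{pi}(w)\ne0$ for every $p$.

Let $\Omega$ be the space of vectors in $\mathbb R^{Nm}$ that sum to zero in each choice set, equipped with the form $\sum_{p,i}\ell_{pi}(w)y_{pi}z_{pi}$. If $y\in\Omega$ is orthogonal to all of $\Omega$ for this form, then $\ell_{pi}(w)y_{pi}=c_p$ does not depend on $i$. So $0=\sum_iy_{pi}=c_p\sum_i1/\ell_{pi}(w)$, whence $c_p=0$ and $y=0$. The form is thus non-degenerate on $\Omega$.

By (\ref{main}), the vectors $(y_1(u),\ldots,y_N(u))$ make up an $n$-dimensional subspace of $\Omega$. By (\ref{iso}), this subspace lies in its own orthogonal complement, which has dimension $N(m-1)-n$. The claim follows.
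\end{proof}

For triples, small designs attaining both bounds can be written down directly.

\begin{exmp}\label{ex3}
Let $t$ and $3t$ be Hadamard orders. Write a Hadamard matrix of order $3t$ with first column $\one$ as $(A,B)$, where $A$ has $2t$ columns. Let $D$ be the Kronecker product of a Hadamard matrix of order $t$ with
$$\begin{pmatrix}1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{pmatrix},$$
and let $U=B\otimes(1,1,1,1)$. Let the $p$-th choice set consist of the $p$-th rows of
$$(A,\,D),\qquad(A,\,-D),\qquad(-A,\,U).$$
Using the contrasts $(1,-1,0)/\sqrt2$ and $(1,1,-2)/\sqrt6$, we get
$$\sum_pX_p'K_3X_p=M'M,\qquad M=\begin{pmatrix}0&\sqrt2\,D\\4A/\sqrt6&-2U/\sqrt6\end{pmatrix}.$$
Since $DD'=4tI$, $DU'=0$ and $4AA'+UU'=12tI$, the square matrix $M$ satisfies $MM'=8tI$. Hence (\ref{main}) holds with $N=3t$ and $n=6t$.

For $t=4$ this accommodates 24 factors in 12 triples under the main effects model. Adjoining the negatives gives 24 triples under the broader main effects model. Both numbers are minimal. The designs of \cite{Manna} need 24 and 48 triples.
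\end{exmp}

\section{Smallest optimal designs for the specified interaction effects models}
Let $n\ge2$, and let $F^*$ consist of the main effects and the two factor interactions with the first factor. Its columns are $x_1,\ldots,x_n,x_1x_2,\ldots,x_1x_n$. As in \cite{Manna}, effects outside the set of interest are taken to be zero. Let $N_3(n,m)$ be the least number of choice sets in an optimal design for $F^*$.

For $m\not\equiv2\pmod4$, let $e$ be the even number in $\{\lfloor m/2\rfloor,\lceil m/2\rceil\}$. Put $b=m-e$, $\lambda=e/(e-1)$ and
$$\rho_m=\frac{\kappa_m}{2\lambda}=\begin{cases}(m-2)/2,&m\equiv0\pmod4,\\ (m+1)(m-3)/(2m),&m\equiv1\pmod4,\\ (m-1)^2/(2m),&m\equiv3\pmod4.\end{cases}$$
Splitting $X_p$ by the level of the first factor and dropping the first column gives two matrices $Z_p^+$ and $Z_p^-$, which we call its \emph{halves}. For a half $Z$ we write $\Gamma(Z)=Z'(I-J/m)Z$, which is non-negative definite.

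\begin{theorem}\label{thlow}
If $m\equiv2\pmod4$, no design is optimal for $F^*$. For the other values of $m$, an optimal design for $F^*$ has $n-1\le\rho_mN$.
\end{theorem}

\begin{proof}
Let $\sigma_p$ be the sum of $x_1$ over the $p$-th choice set, and for $j\ge2$ let $s_{pj}^\pm$ be the sums of $x_j$ over its halves. The first condition in (\ref{opt}) says that $|\sigma_p|\le1$ and $|s_{pj}^+\pm s_{pj}^-|\le1$. Equivalently, the halves have $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ rows and $|s^+_{pj}|+|s^-_{pj}|\le1$. For $m\equiv2\pmod4$ both sums are odd, so this is impossible. Otherwise it means that one half has its columns in $V_e$ and the other has its columns in $V_b$.

Assume this, and put $u_j^\pm=(x_j\pm x_1x_j)/2$ for $j\ge2$. One half of each choice set has zero column sums, so $[u_j^+,u_k^-]=-\sum_ps_{pj}^+s_{pk}^-/m=0$. Also $[u_j^\pm,u_k^\pm]$ is the corresponding entry of $\sum_p\Gamma(Z_p^\pm)$. Hence (\ref{opt}) is equivalent to the following conditions, for both signs and all $j\ge2$:
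\begin{equation}\label{halves}
\sum_p\Gamma(Z_p^\pm)=\frac{N\kappa_m}2I_{n-1},\qquad [x_1,u_j^\pm]=\sum_p\Big(\pm1-\frac{\sigma_p}m\Big)s_{pj}^\pm=0 .
\end{equation}
A half $Z$ with $e$ rows has $Z'K_eZ=\Gamma(Z)\preceq(N\kappa_m/2)I$. Lemma \ref{rank} now gives $(n-1)e\le(e-1)N\kappa_m/2$, as required.
\end{proof}

To attain this bound we first construct the halves. From now on a half is any matrix with distinct rows whose columns all lie in $V_e$ or all lie in $V_b$. It is even or odd according to its number of rows. A collection of halves with $\nu$ columns is \emph{tight} if $\sum\Gamma(Z)=\lambda\nu I$. By (\ref{kron}), the product of a Hadamard matrix with a tight collection is tight.

\begin{lemma}\label{tight}
For $m\not\equiv2\pmod4$ there is a tight collection $E_1,\ldots,E_L,O_1,\ldots,O_L$ in which each $E_p$ has $e$ rows and each $O_p$ has $b$ rows.
\end{lemma}

\begin{proof}
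A saturated design from Theorem \ref{thmain}, with choice sets of size $e$, is a tight collection $\mathcal E$ of even halves. If $4\mid m$ then $b=e$, and its product with a Hadamard matrix of order 2 is as required. So let $m$ be odd.

\medskip\noindent Claim: There is a tight collection $\mathcal O$ with more odd halves than even halves.

We use the following elementary fact. If a sign vector of length $r\ge2$ is uniform among those with sum $\sigma$, then the product of two different coordinates has mean $(\sigma^2-r)/(r(r-1))$.

\medskip\noindent{\it Case 1: $m\equiv1\pmod4$.} Here $m=2e+1$ and $b=e+1$. Index the coordinates of $V=V_b$ by $\Z_e\cup\{\infty\}$. Let $G=\Z_e$ act by translation and $R$ by negation, and take $\Sigma=I-J/m$. With probability $\pi=3e/(4m)$, let $v_\infty=-1$ and let the other coordinates be uniform with sum 2. Otherwise, let $v_\infty=1$ and let them be uniform with sum 0. For $g\ne0$,
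$$\E(v'\Sigma P_gv)=1+\frac{4\pi-e}{e-1}-\frac1m=0 .$$
Lemma \ref{plug} gives $L_0$ matrices with $L_0e$ columns. Any two coordinates differ in some value of $v$, so by the last assertion of that lemma these matrices have distinct rows. They are therefore odd halves, and
$$\sum\Gamma(Z)=L_0(b-1/m)I=\theta\lambda L_0e\,I,\qquad\theta=\frac{(e+1-1/m)(e-1)}{e^2}<1 .$$
By (OD), choose a Hadamard order $h$ for which $\theta h$ is an integer, and let $H$ consist of $\theta h$ columns of a Hadamard matrix of order $h$. By (\ref{kron}), the product of $H$ with our collection is tight.

\medskip\noindent{\it Case 2: $m\equiv3\pmod4$.} Here $m=2b+1$ and $e=b+1$. Let $G=\Z_b\times\Z_2\times\Z_b$ and $V=V_b\times V_e\times V_b^{2b}$. Write $v=(\xi,\eta,\zeta)$, where $\xi$ is indexed by $\Z_b$, $\eta$ by $\Z_b\cup\{\infty\}$ and $\zeta$ by $G$. The $2b$ pieces of $\zeta$ are obtained by fixing the first two indices. Thus $v$ has $m$ pieces of length $b$ and one of length $e$.

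The element $g=(g_1,g_2,g_3)$ translates the indices of $\xi$ and $\eta$ by $g_1$, multiplies $\eta$ by $(-1)^{g_2}$, and translates the indices of $\zeta$ by $g$. The matrix $R$ negates all indices, and $\infty$ is always fixed. Let $\Sigma$ be block diagonal, with a block $I-J/m$ for each piece. Choose the pieces independently, with $\eta$ uniform on $V_e$ and the others uniform with sum $+1$.

Two different pieces of $\zeta$ are independent and have mean $\one/b$. So when $g$ moves the pieces, $\zeta$ contributes $2b(1/b-1/m)=1+1/m$ to $\E(v'\Sigma P_gv)$. The elementary fact above gives the remaining contributions:
$$\begin{array}{l|ccc}
&\xi&\eta&\zeta\\\hline
g_1\ne0&-1-1/m&0&1+1/m\\
g_1=0,\ g_2=1&b-1/m&-e&1+1/m\\
g_1=g_2=0,\ g_3\ne0&b-1/m&e&-2b(1+1/m)
\end{array}$$
Each row sums to zero, so (\ref{flat}) holds. (For $b=1$ only the second row occurs.) Cut the $L_0$ matrices given by Lemma \ref{plug} along the pieces. This yields $mL_0$ odd and $L_0$ even halves, whose rows are distinct as in Case 1. They have $\nu=2b^2L_0$ columns, and
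$$\sum\Gamma(Z)=L_0\{m(b-1/m)+e\}I=2b(b+1)L_0I=\lambda\nu I .$$
This proves the claim.

\medskip
It remains to balance the two kinds of halves. Suppose that $\mathcal E$ and $\mathcal O$ have $\nu_1$ and $\nu_2$ columns. Replace them by their products with Hadamard matrices of orders $s\nu_2$ and $s\nu_1$ respectively, where $s$ is a large power of two. They now have the same number of columns.

Let $\alpha$ be the number of halves in $\mathcal E$, and let $\beta>0$ be the excess of odd over even halves in $\mathcal O$. Take a Hadamard matrix whose order $h$ is divisible by $\alpha+\beta$. Split it into $H^{(1)}$ with $h\alpha/(\alpha+\beta)$ rows and $H^{(2)}$ with $h\beta/(\alpha+\beta)$ rows. The union of $H^{(1)}\otimes\mathcal O$ and $H^{(2)}\otimes\mathcal E$ has equally many odd and even halves. It is tight by (\ref{kron}), since $H^{(1)\prime}H^{(1)}+H^{(2)\prime}H^{(2)}=hI$.
\end{proof}

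\begin{theorem}\label{thspec}
For every $m\not\equiv2\pmod4$,
$$N_3(n,m)=\frac n{\rho_m}+O(n^{0.525}).$$
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thlow}. Take the collection of Lemma \ref{tight}, with $\nu$ columns. The diagonal of the tightness condition gives $\lambda\nu=L\kappa_m$, so $\nu=2L\rho_m$. Let $H$ be obtained from a Hadamard matrix of order $h\ge4$ with first column $\one$ by deleting that column. Form the choice sets
$$\begin{pmatrix}\varepsilon\one&H_i\otimes E_p\\-\varepsilon\one&H_i\otimes O_p\end{pmatrix},\qquad 1\le i\le h,\quad1\le p\le L,\quad\varepsilon=\pm1 .$$
There are $N=2Lh$ of them, and the number of factors is $1+(h-1)\nu=1+\rho_m(N-2L)$.

For either sign, (\ref{kron}) shows that the first sum in (\ref{halves}) is $hL\kappa_mI=(N\kappa_m/2)I$. The second sum vanishes already on summing over $i$, because the columns of $H$ sum to zero. So the design is optimal. Each even half of a tight collection attains equality in Lemma \ref{rank} with $c=\lambda\nu$. As in Theorem \ref{thmain}, no two of them have the same set of rows, and it follows that the choice sets are distinct.

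Given a large $n$, choose $h\ge1+(n-1)/\nu$ by (H), and delete $O(n^{0.525})$ factors other than the first so that $n$ remain. Different options with the same first level differed in at least $h/2-1$ positions, so they remain different.
\end{proof}

\begin{exmp}\label{ex4}
With $D$ and $U$ as in Example \ref{ex3}, and rows $D_p$ and $U_p$, take the $6t$ triples
$$\{(\varepsilon,D_p),\ (\varepsilon,-D_p),\ (-\varepsilon,U_p)\},\qquad1\le p\le3t,\quad\varepsilon=\pm1 .$$
The columns of $U$ sum to zero, and
$$2D'D+\tfrac23U'U=2tI_t\otimes(4I_4-J)+2tI_t\otimes J=8tI .$$
So (\ref{halves}) holds with $n=4t+1$, and the bound of Theorem \ref{thlow} is attained exactly. For $t=4$ this gives $N_3(17,3)=24$, whereas the design of \cite{Manna} has 40 triples.
\end{exmp}

Finally, let $F^{**}$ consist of the main effects and the interactions of all orders that involve the first factor. Theorems 4.1 and 4.2 of \cite{Manna} state that optimal designs for $F^{**}$ exist with $2^\alpha$ choice sets of size 4, and with $2^{\alpha+1}$ choice sets of size 3, where $2^{\alpha-1}<n\le2^\alpha$. The next result gives the exact minima. It shows that those statements cannot hold for $n\ge6$ and $n\ge4$ respectively.

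\begin{theorem}
Let $n\ge2$. The least number of choice sets in an optimal design for $F^{**}$ is $2^n/\gcd(2^n,m)$ if $4\mid m$ and $m\le2^n$, and it is $2^n$ if $m=3$.
\end{theorem}

\begin{proof}
The columns of $F^{**}$ are $x_2,\ldots,x_n$ and $x_1\chi$, where $\chi$ runs over the characters of $\{\pm1\}^{n-1}$. For a given choice set and $z\in\{\pm1\}^{n-1}$, let $\phi(z)$ be the sum of those $\varepsilon=\pm1$ for which $(\varepsilon,z)$ is in the set. The sum of $x_1\chi$ over the set is $\sum_z\phi(z)\chi(z)$. In an optimal design, Parseval's identity therefore gives $\sum_z\phi(z)^2=0$ for even $m$ and $\sum_z\phi(z)^2=1$ for odd $m$.

Let $4\mid m$. Then the $p$-th choice set is $\{\pm1\}\times Q_p$ with $|Q_p|=m/2$, and
$$[x_1\chi,x_1\psi]=2\sum_p\sum_{z\in Q_p}(\chi\psi)(z).$$
This vanishes for all $\chi\ne\psi$ exactly when the $Q_p$ cover every point equally often. Hence $2^n\mid Nm$. Conversely, place the $2^{n-2}$ pairs $\{z,-z\}$ on a circle, and let the $Q_p$ be $2^n/\gcd(2^n,m)$ successive arcs of $m/4$ pairs. These are distinct and cover uniformly, and every effect sums to zero in every choice set. Also $[x_j,x_1\chi]=0$ and $[x_j,x_k]=[x_1x_j,x_1x_k]$ for $j,k\ge2$. So (\ref{opt}) holds.

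Let $m=3$. Then each choice set has the form $\{(1,r),(-1,r),(\varepsilon,z)\}$, and the conditions $|2r_j+z_j|=1$ force $r=-z$. For $j,k\ge2$, such a set contributes
$$2(\chi\psi)(-z)+\tfrac23(\chi\psi)(z),\qquad\tfrac43\varepsilon z_j\chi(z),\qquad\tfrac83z_jz_k$$
to $[x_1\chi,x_1\psi]$, $[x_j,x_1\chi]$ and $[x_j,x_k]$ respectively. Let $a(z)$ be the number of choice sets with a given $z$. The first brackets vanish for all $\chi\ne\psi$ exactly when $3a(-z)+a(z)$ is constant, that is, when $a$ is constant. The third then vanish for $j\ne k$. The second vanish exactly when both values of $\varepsilon$ occur equally often for each $z$. So the design is optimal if and only if it uses all $2^n$ of these choice sets equally often.
\end{proof}

\begin{table}[ht]
\caption{The limit of $N/n$ for the smallest optimal designs, and the best limiting ratio reached by the designs of \cite{Manna}. A dash marks a case not treated there.}
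\centering
\begin{tabular}{|l|ccccccc|}
\hline
$m$&2&3&4&5&6&7&8\\
\hline
\multicolumn{8}{|c|}{Main effects}\\
\hline
Manna&1&1&1/3&1&1&1&1/7\\
Theorem \ref{thmain}&1&1/2&1/3&1/4&1/5&1/6&1/7\\
\hline
\multicolumn{8}{|c|}{Broader main effects}\\
\hline
Manna&1&2&2/3&2&1&2&2/7\\
Theorem \ref{thbroad}&1&1&1/2&1/2&1/3&1/3&1/4\\
\hline
\multicolumn{8}{|c|}{Main effects and specified two factor interactions}\\
\hline
Manna&--&2&1&--&--&--&--\\
Theorems \ref{thlow}, \ref{thspec}&none&3/2&1&5/6&none&7/18&1/3\\
\hline
\end{tabular}
\label{tb}
\end{table}

\section{Discussion}
Table \ref{tb} compares the sharp ratios with the earlier ones. Under the main effects model, choice set sizes divisible by 4 have no special advantage for large $n$, since for every $m$ all $m-1$ degrees of freedom of a choice set can be used. Under the broader main effects model, an odd size $m$ needs asymptotically as many choice sets as the even size $m-1$. The exponent $0.525$ enters only through (H). If the Hadamard conjecture is true, the same proofs give the error term $O(1)$ for $N_1$, $N_2$ and $N_3$.

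For general $m$, the starting designs supplied by Lemma \ref{plug} are very large, so the constants in the error terms are large too. The lower bounds hold for every $n$, and Examples \ref{ex3} and \ref{ex4} attain them with 12 or 24 triples. We leave open the size of the smallest design attaining equality in Theorem \ref{thmain} or \ref{thbroad} for odd $m\ge5$.

\end{document}
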